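# RELAXATION IN THE ENERGY SPACE: A GAP AND AN EXACT CRITERION FOR THE CONTROLLED STEFAN PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gasiński and Papageorgiou proved that convexification is an admissible relaxation for a class of monotone control systems on an evolution triple $X\subseteq H\subseteq X^*$, with costs that are Lipschitz on bounded subsets of $H$. We show that $H$ cannot be replaced by $X$. For the two-phase Stefan problem with source $\pm g$, where $X=L^2(\Omega)$ and $g\in H=H^{-1}(\Omega)$, we determine exactly when it can. The relaxation is admissible for all initial data in $X$ and all costs Lipschitz on bounded subsets of $X$ if and only if the potential of $g$ is approximately twice differentiable almost everywhere. For controls with finitely many switchings we compute the closure of the set of states and the correct relaxation of integral costs. Explicit lacunary sources give a relaxation gap for a quadratic tracking cost, even when all measurable controls are allowed.

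## 1. Introduction

Let $\Omega\subseteq\mathbb R^d$ be bounded and open, $T=[0,b]$ and $Q=T\times\Omega$. This paper is concerned with the optimal control problem

$$
\begin{cases}
\displaystyle\int_0^b L(t,x(t),u(t))\,dt\to\inf=m,\\
x_t-\Delta\beta(x)=u(t)g\ \text{ in }Q,\qquad \beta(x)=0\ \text{ on }T\times\partial\Omega,\\
x(0)=x_0,\qquad u(t)\in\{-1,1\}\ \text{ for a.a. }t\in T.
\end{cases}\tag{1.1}
$$

Here $g\in H^{-1}(\Omega)$, $x_0\in L^2(\Omega)$ and

$$\chi(s)=\min\{(s-1)^+,1\},\qquad \beta(s)=s-\chi(s).$$

This is the two-phase Stefan problem with enthalpy $x$, temperature $\beta(x)$ and liquid fraction $\chi(x)$. The set $\{1<x<2\}$ is the mushy region.

With $X=L^2(\Omega)$ and $H=H^{-1}(\Omega)$, the dynamics satisfy all the hypotheses of Gasiński-Papageorgiou [8]. Those authors convexify the control set and replace the cost by its second conjugate in $u$, obtaining a relaxed problem with value $m_r$. For costs that are Lipschitz on bounded subsets of $H$, they prove that this relaxation is *admissible*:

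- (a) original pairs are relaxed pairs;
- (b) original states are dense among relaxed states in $C(T;H)$;
- (c) $m_r$ is attained and equals $m$.

Related theorems can be found in Tolstonogov [17] and Papageorgiou-Rădulescu-Repovš [14].

How much stronger can the norm be? The states in [8] are bounded in $L^p(T;X)$. So, by Ehrling's inequality, (b) also holds in $L^p(T;X_1)$ for every Banach space $X_1\subseteq H$ which contains $X$ compactly. For uniformly monotone operators the energy identity gives density in $L^p(T;X)$ itself. What remains is the space $X$ under the plain monotonicity assumed in [8]. For (1.1) this is a natural case, since costs that track the enthalpy or the liquid fraction in $L^2$ are continuous on $X$ but not on $H$.

Let $\Phi\in H^1_0(\Omega)$ solve $-\Delta\Phi=g$, and let $S$ be the set where $\Phi$ is not approximately twice differentiable. We prove the following.

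- The $L^2(Q)$-limits of states with finitely many switchings are exactly the relaxed states with no mushy region over $S$. For these controls, an integral cost is relaxed by replacing the integrand, over $S$, by its chord across $[1,2]$ (Theorem 4.1).
- Requirement (c) holds for all $x_0\in X$ and all costs Lipschitz on bounded subsets of $X$ if and only if $|S|=0$. This is true in every dimension and for every $g\in H$ (Theorem 4.2).
- On $\Omega=(0,\pi)$, every space $X_1$ as above contains a source $g$ for which $m_r=0<m$, with a quadratic tracking cost independent of $u$ (Theorem 4.3).

For integrable sources, strong compactness of the enthalpy is classically obtained from the $L^1$-contraction principle (see Bénilan [3]). The evolution of mushy regions has been studied by Rogers-Berger [15], Bertsch-de Mottoni-Peletier [4], Götz-Zaltzman [9] and recently Paiano-Velichkov [13]. The $L^1$-contraction estimate is of no use for comparing two controls when $g$ is only a distribution. We replace it by estimates for the Laplacians of maxima in time of the potential of the enthalpy. We know of no earlier criterion of this kind, and of no earlier example of a gap in the energy space under the hypotheses of [8] on the dynamics.

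## 2. Mathematical background - hypotheses

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $|E|$ for Lebesgue measure, and $\Delta^{-1}:H\to H^1_0(\Omega)$ for the inverse of the Dirichlet Laplacian. We put $\|f\|_H=\|\nabla\Delta^{-1}f\|_2$ and

$$\delta(s)=\min\{\chi(s),1-\chi(s)\}=\operatorname{dist}(s,\mathbb R\setminus(1,2)).$$

The embedding $X\subseteq H$ is compact and dense. As in Lions [11] and Brezis [5], define $A:X\to X^*$ by $\langle A(x),y\rangle=\int_\Omega\beta(x)y\,d\xi$. Then $A$ is continuous and monotone, with

$$\|A(x)\|_{X^*}\le\|x\|_2,\qquad \langle A(x),x\rangle\ge\tfrac12\|x\|_2^2 .$$

For $f\in H$, the equality $A(x)=f$ means that $\beta(x)\in H_0^1(\Omega)$ and $-\Delta\beta(x)=f$. So the equation in (1.1) reads $x'+A(x)=ug$. Hypotheses $H(A)$, $H(G)$, $H(U)$ of [8] hold with $p=2$, $Y=\mathbb R$, $G(t,x)u=ug$ and $U\equiv\{-1,1\}$.

We use three sets of controls $\mathcal U_s\subseteq\mathcal U\subseteq\mathcal U_c$:

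- $\mathcal U_s$ consists of the $\{-1,1\}$-valued functions with finitely many switchings;
- $\mathcal U$ consists of the measurable $\{-1,1\}$-valued functions;
- $\mathcal U_c$ consists of the measurable $[-1,1]$-valued functions.

With the weak\* topology, $\mathcal U_c$ is compact and metrizable, and $\mathcal U_s$ is dense in it. We write $W(t)=\int_0^tu\,ds$. Then $u_n\to u$ in $\mathcal U_c$ means that $W_n\to W$ uniformly, which is convergence in the weak norm of [8].

Each $u\in\mathcal U_c$ generates a unique state $x[u]$ (see [11]). The three sets of states are denoted by $\mathcal Y_s\subseteq\mathcal Y\subseteq\mathcal Y_c$. In terms of $w=\Delta^{-1}x$ the equation is

$$w_t=\beta(x)-u\Phi,\qquad \Delta w=x\quad\text{a.e. in }Q.\tag{2.1}$$

We shall also use the implicit Euler scheme. Let $b/h\in\mathbb N$, let $u^j$ be the mean of $u$ on $((j-1)h,jh)$, and set

$$x^0=x_0,\qquad x^j-x^{j-1}=h\,\Delta\big(\beta(x^j)-u^j\Phi\big),\qquad\beta(x^j)\in H_0^1(\Omega).\tag{2.2}$$

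This is uniquely solvable in $X$, because $I+hA$ is continuous, strictly monotone and coercive. Put $x_h[u](t)=x^{\lceil t/h\rceil}$. The next lemma is standard.

**Lemma 2.1.** *Let $u_n\to u$ in $\mathcal U_c$ and $x=x[u]$. Let either $x_n=x[u_n]$, or $x_n=x_{h_n}[u_n]$ with $h_n\to0$. Then*

$$\sup_{n,t}\|x_n(t)\|_2<\infty,\qquad \sup_t\|x_n(t)-x(t)\|_H\to0,\qquad\beta(x_n)\to\beta(x)\ \text{ in }L^2(Q).$$

*In particular, $x_n(t)\rightharpoonup x(t)$ in $X$ for every $t$.*

*Proof.* Test (2.2) with $\beta(x^j)$. The primitive of $\beta$ vanishing at $0$ is convex and lies between $s^2/4$ and $s^2/2$, so

$$\max_j\|x^j\|_2^2+h\sum_j\|\nabla\beta(x^j)\|_2^2\le C\big(\|x_0\|_2^2+b\|g\|_H^2\big).$$

Hence the piecewise affine interpolants are bounded in $L^\infty(T;X)\cap H^1(T;H)$ and relatively compact in $C(T;H)$. They differ from $x_n$ by $O(h_n^{1/2})$ in $H$. Along a subsequence, $x_n\to\tilde x$ uniformly in $H$ and weakly in $L^2(Q)$. Since $\beta(x_n)$ is bounded in $L^2(T;H_0^1(\Omega))$,

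$$\int_Q|\beta(x_n)-\beta(\tilde x)|^2\le\int_Q(\beta(x_n)-\beta(\tilde x))(x_n-\tilde x)\to0 .$$

So $\tilde x$ solves (2.1), and $\tilde x=x$. Taking $u_n\equiv u$, we see that exact states obey the same bounds. The same argument therefore applies to them. $\square$

We need three facts about second derivatives.

**(F1)** (Liu-Tai [12].) For a measurable function $f$ and a measurable set $D\subseteq\Omega$, the following are equivalent:

- $f$ is approximately twice differentiable at a.a. $\xi\in D$, that is, $\operatorname{ap\,lim}_{\eta\to\xi}|f(\eta)-P(\eta)|/|\eta-\xi|^2=0$ for some polynomial $P$ of degree at most $2$;
- for a.a. $\xi\in D$ there is an affine $l$ with $\operatorname{ap\,lim\,sup}_{\eta\to\xi}|f(\eta)-l(\eta)|/|\eta-\xi|^2<\infty$;
- up to a null set, $D$ is covered by countably many sets $\{f=\phi\}$ with $\phi\in C^2(\mathbb R^d)$.

**(F2)** (Calderón-Zygmund [7].) Every $f\in H^2_{\rm loc}(\Omega)$ is approximately twice differentiable at a.a. $\xi$, with $P$ the Taylor polynomial formed from its weak derivatives. If $d\le3$, then even $f(\eta)-P(\eta)=o(|\eta-\xi|^2)$ for a.a. $\xi$.

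**(F3)** (Ambrosio-Ponce-Rodiac [2, Theorem 1.1]; for $d=1$ add a dummy variable.) If $f\in L^1_{\rm loc}(\Omega)$ and $\Delta f$ is a locally finite measure, then the absolutely continuous part of $\Delta f$ vanishes a.e. on each level set of $f$.

Let $R$ be the essential union of the sets $\{\Phi=\phi\}$, $\phi\in C^2(\mathbb R^d)$, and let $S=\Omega\setminus R$. Countably many of these sets cover $R$ up to a null set. By (F1), this agrees a.e. with the description of $S$ in the Introduction.

**Lemma 2.2.** *Let each $F_n$ be the maximum of finitely many functions in $H^2_{\rm loc}(\Omega)$. Suppose that at a.a. $\xi$ one of the functions attaining the maximum has Laplacian at least $\gamma_n(\xi)$. If $F_n\to F$ in $L^1(\Omega)$ and $\gamma_n\rightharpoonup\gamma$ in $L^2(\Omega)$, then $\Delta F\ge\gamma$ in distributions. Moreover, for every $f\in H^2_{\rm loc}(\Omega)$,*

$$\gamma\le\Delta f\quad\text{a.e. on }\{F=f\}.$$

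*Proof.* Let $F_n=\max_if_i$. By convexity,

$$\Delta\Big(\varepsilon\log\sum_ie^{f_i/\varepsilon}\Big)\ge\frac{\sum_ie^{f_i/\varepsilon}\Delta f_i}{\sum_ie^{f_i/\varepsilon}}.$$

The Laplacians of the maximizing functions agree a.e., by (F3). Letting $\varepsilon\to0$ gives Kato's inequality $\Delta F_n\ge\gamma_n$. Hence $\Delta F-\gamma$ is a nonnegative Radon measure. Now apply (F3) to $F-f$. $\square$

Throughout, $g\in H$ and $x_0\in X$. The following hypotheses are used only where stated. The first is the hypothesis on the cost in [8], with $X$ in place of $H$.

**$H(L)_X$:** $L:T\times X\times\{-1,1\}\to\mathbb R$ is measurable in $t$, and for each $r>0$ there is $a_r\in L^1(T)$ such that

$$|L(t,x,\pm1)|\le a_r(t),\qquad|L(t,x,\pm1)-L(t,y,\pm1)|\le a_r(t)\|x-y\|_2$$

whenever $\|x\|_2,\|y\|_2\le r$.

**$H(\psi)$:** $L(t,x,\pm1)=\int_\Omega\psi_\pm(t,\xi,x(\xi))\,d\xi$, where $\psi_\pm$ are Carathéodory functions with $|\psi_\pm(t,\xi,s)|\le a(t,\xi)+cs^2$ and $a\in L^1(Q)$.

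For the last hypothesis put, with infima over affine functions $l$,

$$\omega_\infty(\xi,r)=\inf_l\sup_{B_r(\xi)}|\Phi-l|,\qquad\omega_1(\xi,r)=\inf_l\frac1{|B_r|}\int_{B_r(\xi)}|\Phi-l|.$$

**$H(\Phi)$:** $d\le3$, $\Phi$ is continuous in $\Omega$, and

$$\limsup_{r\to0}\frac{\omega_\infty(\xi,r)}{\omega_1(\xi,r)+r^2}<\infty\quad\text{for a.a. }\xi\in\Omega.$$

For (1.1), the relaxed problem of [8] is to minimize over $\mathcal U_c$ the functional

$$J(u)=\sum_\pm\int_0^b\frac{1\pm u(t)}2\,L(t,x[u](t),\pm1)\,dt.$$

Thus $m=\inf_{\mathcal U}J$ and $m_r=\inf_{\mathcal U_c}J$.

## 3. The states over the regular and the singular set

We first show that oscillating controls produce no oscillations of the enthalpy over $R$. Note that $R$ need not have interior points.

**Proposition 3.1.** *If $u_n\to u$ in $\mathcal U_c$, then $x[u_n]\to x[u]$ in $L^2(T\times R)$.*

*Proof.* It is enough to prove this for $x_n=x_{h_n}[u_n]$ with arbitrary $h_n\to0$. Indeed, that statement, applied to constant sequences of controls, allows us to choose $h_n\to0$ with $x_{h_n}[u_n]-x[u_n]\to0$ in $L^2(T\times R)$.

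Let $x=x[u]$, fix $\phi\in C^2(\mathbb R^d)$, and put $K=\{\Phi=\phi\}$. Recall that $x_n=\beta(x_n)+\chi(x_n)$ with $\chi$ bounded. By Lemma 2.1 and the subsequence principle, it suffices to show that, along a subsequence, $x_n(t)\to x(t)$ in $L^1(K)$ for a.a. $t$.

Put $k=-\Delta\phi$ and $\varrho=(1+|\Phi-\phi|)\mathbf 1_{\Omega\setminus K}$. Suppressing $n$ in the discrete quantities, set

$$v^j=\Delta^{-1}x^j+W_n(jh_n)\phi-jh_n,\qquad y^j=\Delta v^j=x^j-W_n(jh_n)k .$$

Then $v^j\in H^2_{\rm loc}(\Omega)$ and

$$v^j-v^{j-1}=h_n\big(\beta(x^j)-1-u^j(\Phi-\phi)\big).$$

At a given point $\xi$, call $j$ a *rise* if $v^j>v^{j-1}$ and a *fall* if $v^j<v^{j-1}$. By the last identity and (F3), for a.a. $\xi$,

$$x^j\ge2-\varrho\ \text{ at a rise},\qquad x^j\le1+\varrho\ \text{ at a fall},\qquad y^j=y^{j-1}\ \text{ otherwise}.\tag{3.1}$$

Let $v_n(t)=v^{\lceil t/h_n\rceil}$ and

$$v(t)=\Delta^{-1}x_0+\int_0^t(\beta(x)-1)\,ds-W(t)(\Phi-\phi).$$

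For every $t$ we have $\Delta v(t)=y(t):=x(t)-W(t)k$, and for a.a. $\xi$ the path $v(\cdot,\xi)$ is absolutely continuous. By Lemma 2.1 we may assume that

$$\sup_t|v_n(t)-v(t)|\to0\quad\text{in }L^2(\Omega)\text{ and a.e. in }\Omega.\tag{3.2}$$

We may also assume that $\beta(x_n(t))\to\beta(x(t))$ in $L^2(\Omega)$ for a.a. $t$. Call such times *good*.

**Step 1.** *For a.a. $\xi\in K$, the path $v(\cdot,\xi)$ is piecewise monotone.*

Let $F^0=0$ and

$$F^N=\max\Big\{\sum_{i=1}^N\big(v(t_i)-v(s_i)\big):\ 0\le s_1\le t_1\le\dots\le s_N\le t_N\le b\Big\}.$$

Define $F_n^N$ in the same way from $v_n$. After deleting empty intervals and merging adjacent ones, $F_n^N$ is the maximum of $\sum_{i\le\nu}(v^{q_i}-v^{p_i})$ over $p_1<q_1<\dots<p_\nu<q_\nu$ with $0\le\nu\le N$.

At each $\xi$ choose a maximizing family with the least sum of indices. Every $q_i$ is then a rise and every $p_i>0$ is a fall. Otherwise that index could be lowered by one, deleting or merging intervals if necessary, without decreasing the value. By (3.1),

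$$\sum_{i\le\nu}(y^{q_i}-y^{p_i})\ge\nu-2N\varrho-|x_0|-b|k| .$$

Let $E$ be the set where $F^N>F^{N-1}$ for all $N\ge1$. By (3.2), for fixed $N$ and a.a. $\xi\in E$ we have $F_n^N>F_n^{N-1}$, hence $\nu=N$, when $n$ is large. Lemma 2.2 gives

$$\Delta F^N\ge N\mathbf 1_E-2N\varrho-|x_0|-b|k| .$$

Also $0\le F^N\le\int_0^b|v_t|\,dt\in L^2(\Omega)$. Dividing by $N$ and letting $N\to\infty$, we obtain $\mathbf 1_E\le2\varrho$ a.e., so $|E\cap K|=0$.

If $F^N(\xi)=F^{N-1}(\xi)$, a maximizing family for $F^{N-1}(\xi)$ divides $T$ into intervals on which $v(\cdot,\xi)$ is monotone. Otherwise one more pair of points would increase the sum. This proves Step 1.

Now fix a good time $t>0$ and a countable dense set $\mathcal D\subseteq[0,t]$ of good times containing $0$ and $t$. Since $x_n(s)\rightharpoonup x(s)$, every subsequence has a further one along which $(x_n(s)-x(s))^+$ and $(x_n(s)-x(s))^-$ have a common weak limit $\mu_s$ in $L^2(\Omega)$, for all $s\in\mathcal D$. Since $s$ is good and $0\le\chi\le1$,

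$$\mu_0=0,\qquad0\le\mu_s\le\delta(x(s)).\tag{3.3}$$

It remains to prove that $\mu_t=0$ a.e. on $K$.

Let $t^*=t^*(\xi)\in[0,t]$ be the least time such that $v(\cdot,\xi)$ is constant on $[t^*,t]$. Put

$$e(s)=y(t)+W(s)k,$$

which is continuous in $s$. By (F3), for a.a. $\xi$,

$$x(s)=e(s)\quad\text{for all }s\in\mathcal D\cap[t^*,t].\tag{3.4}$$

**Step 2.** *For a.a. $\xi\in K$ with $t^*>0$, the function $e$ takes a value outside $(1,2)$ on $[t^*,t]$.*

By Step 1 there is $s\in\mathcal D$ with $s<t^*$ such that $v(\cdot,\xi)$ is monotone on $[s,t]$. Fix $s$, and let $E\subseteq K$ be the set where $s<t^*$ and $v$ is nondecreasing on $[s,t]$. The nonincreasing case is symmetric.

Let $F_n=\max_{[s,t]}v_n$, and let $j=j_n(\xi)$ be the first maximizing index. It is either $\lceil s/h_n\rceil$ or a rise, so

$$y^j\ge-|x_n(s)|-\varrho-b|k|\quad\text{a.e. in }\Omega.\tag{3.5}$$

On $E$, all limit points of $jh_n$ lie in $[t^*,t]$, by (3.2). So $j$ is eventually a rise, and

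$$\liminf_n y^j\ge\gamma^*:=2-\max_{\sigma\in[t^*,t]}W(\sigma)k .$$

The functions $\gamma_n=\min\{y^j,\gamma^*\}$ are bounded in $L^2(\Omega)$ and tend to $\gamma^*$ a.e. on $E$. The limit of $F_n$ equals $v(t)$ on $E$. Lemma 2.2 yields $y(t)\ge\gamma^*$ a.e. on $E$, that is, $\max_{[t^*,t]}e\ge2$.

**Step 3.** *Let $s\in\mathcal D$ and $\varepsilon\in(0,1)$. Let $E\subseteq K$ be the set where $t^*\le s$ and $1+\varepsilon\le e\le2$ on $[s,t]$. Then*

$$\mu_t\le(1+1/\varepsilon)\mu_s\quad\text{a.e. on }E.\tag{3.6}$$

*The same holds with the condition $1\le e\le2-\varepsilon$.*

The two cases are symmetric, and we treat the first. Put

$$j_s=\lceil s/h_n\rceil,\quad j_t=\lceil t/h_n\rceil,\quad a_n=(x_n(s)-x(s))^-,\quad\kappa_n=\|k\|_\infty\big(\sup_T|W_n-W|+h_n\big).$$

By (3.1) and (3.4), a.e. on $E$ and for $j_s\le j\le j_t$,

$$
\begin{aligned}
y^j&\ge y(t)-a_n-\kappa_n&&\text{if }j=j_s\text{ or }j\text{ is a rise},\\
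y^j&\le y(t)-\varepsilon+\kappa_n&&\text{if }j\text{ is a fall}.
\end{aligned}\tag{3.7}
$$

Let $F_n=\max\{v^p-v^q:j_s\le p\le q\le j_t\}$, and choose a maximizing pair with $p+q$ least. If $F_n=0$, then $p=q$. If $F_n>0$, then $q$ is a fall, and $p$ is either $j_s$ or a rise. Hence

$$y^p-y^q\ge\varepsilon\mathbf 1_{\{F_n>0\}}-a_n-2\kappa_n\quad\text{on }E.$$

Off $E$, as in (3.5), we have $y^p-y^q\ge-|x_n(s)|-1-2\varrho-2b|k|$.

The limit of $F_n$ vanishes on $E$. If $\zeta$ is a weak limit of a subsequence of $\mathbf 1_{\{F_n>0\}}$, then Lemma 2.2 with $f=0$ gives $\varepsilon\zeta\le\mu_s$ a.e. on $E$.

Where $F_n=0$, there is no fall in $(j_s,j_t]$. So by (3.1), $y^{j_t}=y^j$ for some $j\in[j_s,j_t]$ which is $j_s$ or a rise. By (3.7), $x_n(t)\ge x(t)-a_n-2\kappa_n$ at such points of $E$. Thus, a.e. on $E$,

$$(x_n(t)-x(t))^-\le a_n+2\kappa_n+\mathbf 1_{\{F_n>0\}}+|\beta(x_n(t))-\beta(x(t))| .$$

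In the weak limit, $\mu_t\le\mu_s+\zeta$, and (3.6) follows.

**Step 4.** Take $\xi\in K$ outside the null sets arising above for $s\in\mathcal D$ and rational $\varepsilon$. By (3.3) we may assume that $e(t)=x(t,\xi)\in(1,2)$.

If $e$ stays in $(1,2)$ on $[t^*,t]$, then $t^*=0$ by Step 2, and (3.6) with $s=0$ gives $\mu_t=0$.

Otherwise, let $t'<t$ be the last time in $[t^*,t]$ at which $e\in\{1,2\}$. One of the two conditions of Step 3 holds on $[t',t]$ for some rational $\varepsilon$. By (3.3), (3.4) and (3.6),

$$\mu_t\le(1+1/\varepsilon)\,\delta(e(s))\quad\text{for all }s\in\mathcal D\cap(t',t).$$

The right hand side tends to $0$ as $s\downarrow t'$. $\square$

Over $S$, on the contrary, a constant nonzero control destroys the mushy region at once. The proof adapts Brezis' estimate of a resolvent by the semigroup [6], by way of an integral inequality of Bénilan's type [3].

**Proposition 3.2.** *If $u\in\mathcal U_c$ equals a constant $c\ne0$ on an interval $I$, then $\delta(x[u])=0$ a.e. on $I\times S$.*

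*Proof.* Let $x=x[u]$, and let $t_0\in\operatorname{int}I$ be a Lebesgue point of $x:T\to L^1(\Omega)$. For small $\lambda>0$, let $z\in X$ solve $z+\lambda A(z)=x(t_0)+\lambda cg$. Then

$$\Delta(\beta(z)-c\Phi)=f:=\frac{z-x(t_0)}\lambda\in L^2(\Omega).$$

On $\{1\le z\le2\}$ we have $\beta(z)=1$, so there $\Phi$ coincides with a function in $H^2_{\rm loc}(\Omega)$. By (F1) and (F2),

$$z\notin[1,2]\quad\text{a.e. on }S.\tag{3.8}$$

On $I$ the equation reads $x_t=\Delta(\beta(x)-\beta(z))+f$. Let $\theta_\varepsilon(r)=\max\{-1,\min\{1,r/\varepsilon\}\}$ and

$$D_\varepsilon(\xi,s)=\int_{z(\xi)}^s\theta_\varepsilon\big(\beta(r)-\beta(z(\xi))\big)\,dr .$$

This function is convex and $1$-Lipschitz in $s$. Run the scheme (2.2) on $[t_0,t_0+\lambda]$ from $x(t_0)$, test with $\theta_\varepsilon(\beta(x^j)-\beta(z))\in H_0^1(\Omega)$, and sum over $j$. Lemma 2.1 and weak lower semicontinuity give

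$$\int_\Omega\big[D_\varepsilon(\xi,x(t_0+\lambda))-D_\varepsilon(\xi,x(t_0))\big]\le\int_{t_0}^{t_0+\lambda}\!\!\int_\Omega\theta_\varepsilon(\beta(x)-\beta(z))\,f .$$

The left hand side is at least $-\|x(t_0+\lambda)-x(t_0)\|_1$.

Put $D(\xi,s)=\operatorname{dist}\big(s,\beta^{-1}(\beta(z(\xi)))\big)$. With $\operatorname{sign}0=0$, we have

$$\lambda\operatorname{sign}(\beta(x)-\beta(z))\,f\le-D(\xi,x)+|x-x(t_0)|\le-D(\xi,x(t_0))+2|x-x(t_0)| .$$

By (3.8), $D(\xi,s)=|s-z(\xi)|\ge\delta(s)$ for a.a. $\xi\in S$. Letting $\varepsilon\to0$, we obtain

$$\int_S\delta(x(t_0))\le\|x(t_0+\lambda)-x(t_0)\|_1+\frac2\lambda\int_{t_0}^{t_0+\lambda}\|x(t)-x(t_0)\|_1\,dt .$$

Since $t_0$ is a Lebesgue point, the right hand side tends to zero along some sequence $\lambda\to0$. $\square$

A measurable control need not be constant on any interval. To treat such controls we use quadratic barriers, as in the theory of viscosity solutions (see Kim-Požár [10] for the Stefan problem), followed by a blow-up.

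**Proposition 3.3.** *If hypothesis $H(\Phi)$ holds and $u\in\mathcal U$, then $\delta(x[u])=0$ a.e. on $T\times S$.*

*Proof.* Let $x=x[u]$ and $w=\Delta^{-1}x$. Since $d\le3$, $H^2$ embeds compactly into the continuous functions on balls. So by Lemma 2.1, $w$ is continuous on $T\times\Omega$ and $\Delta^{-1}x_h[u]\to w$ locally uniformly. Let $P_{t,\xi}$ be the Taylor polynomial of $w(t)$ at $\xi$ given by (F2).

Suppose the assertion fails. The theorems of Lusin and Egorov provide $\varepsilon>0$ and a compact set $Z\subseteq(0,b)\times S$ of positive measure on which:

- $u$ equals a constant $\sigma\in\{-1,1\}$;
- $1+\varepsilon\le x(t,\xi)=\Delta P_{t,\xi}\le2-\varepsilon$;
- the Hessian of $P_{t,\xi}$ depends continuously on $(t,\xi)$;
- $w(t,\eta)-P_{t,\xi}(\eta)=o(|\eta-\xi|^2)$ uniformly.

Put $\alpha=\varepsilon/(6d)$. Choose $r_0>0$, and then $\tau_0>0$, such that for all $(t_1,\xi)\in Z$ we have $\overline B_{4r_0}(\xi)\subseteq\Omega$, $t_1+\tau_0<b$ and

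$$
\begin{gathered}
|w(t_1,\eta)-P_{t_1,\xi}(\eta)|\le\alpha|\eta-\xi|^2,\\
|w(t,\eta)-w(t_1,\eta)|+(t-t_1)(1+|\Phi(\eta)|)\le\alpha r_0^2,
\end{gathered}\tag{3.9}
$$

whenever $|\eta-\xi|\le r_0$ and $0\le t-t_1\le\tau_0$.

**Step 1.** *Let $(t_1,\xi)\in Z$, let $a,\lambda>0$, and let $l$ be affine with*

$$|\Phi(\eta)-l(\eta)|\le a+\lambda|\eta-\xi|^2\quad\text{on }\overline B_{r_0}(\xi).\tag{3.10}$$

*Then $V(t,\eta)=w(t,\eta)-t+W(t)l(\eta)$ satisfies*

$$|V(t,\xi)-V(t_1,\xi)|\le a(t-t_1)\quad\text{for }0\le t-t_1\le\min\{\tau_0,\alpha/\lambda\}.\tag{3.11}$$

On this time interval define

$$\overline V(t,\eta)=P_{t_1,\xi}(\eta)-t_1+W(t_1)l(\eta)+2\alpha|\eta-\xi|^2+(t-t_1)\big(a+\lambda|\eta-\xi|^2\big).$$

Then $\Delta\overline V\le2-\varepsilon+6d\alpha=2$. By (3.9) and (3.10), $V\le\overline V$ on the ball at $t=t_1$, and on the sphere $|\eta-\xi|=r_0$ throughout the interval.

Fix $\kappa>0$. For $jh$ in the time interval put

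$$f^j=\Delta^{-1}x^j-jh+W(jh)l-\overline V(jh)-\kappa .$$

For small $h$, the first of these continuous functions is negative on the closed ball, and all of them are negative on its boundary. By (2.2) and (3.10),

$$f^j-f^{j-1}\le h(\beta(x^j)-1).$$

If $f^{j-1}\le0$, then $x^j>2$ a.e. on the open set $\{f^j>0\}$, so $f^j$ is subharmonic there. By the maximum principle this set is empty. By induction, all $f^j\le0$.

Letting $h\to0$ and $\kappa\to0$, we get $V\le\overline V$. At $\eta=\xi$ this is the upper bound in (3.11). The lower bound is symmetric.

**Step 2.** We select a point and a sequence of scales. Let $l_r$ be a best uniform affine approximation of $\Phi$ on $B_r(\xi_0)$. Then, for all $\eta$,

$$|l_r(\eta)-l_{2r}(\eta)|\le C\,\omega_\infty(\xi_0,2r)\big(1+|\eta-\xi_0|/r\big).\tag{3.12}$$

If $\omega_\infty(\xi_0,r)=O(r^2)$, summing (3.12) over dyadic radii produces an affine $l$ with $\Phi(\eta)-l(\eta)=O(|\eta-\xi_0|^2)$. So by (F1),

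$$\limsup_{r\to0}\omega_\infty(\xi_0,r)/r^2=\infty\quad\text{for a.a. }\xi_0\in S.\tag{3.13}$$

Write $Z_\xi=\{t:(t,\xi)\in Z\}$. By the strong density theorem (Saks [16, Chapter IV]), $Z$ has density one at almost all of its points with respect to shrinking coordinate boxes of arbitrary shape. Choose such a point $(t_0,\xi_0)$ at which, in addition, $t_0$ is a density point of $Z_{\xi_0}$, and both (3.13) and the inequality in $H(\Phi)$ hold.

Let $r_n$ maximize $\omega_\infty(\xi_0,r)/r^2$ over $[1/n,4r_0]$. The maxima tend to infinity, so $r_n\to0$. Put $B_n=B_{r_n}(\xi_0)$. Summing (3.12) over the radii $2^ir_n$, we see that (3.10) holds for every $\xi\in B_n$, with $l=l_{r_n}$ and

$$a=a_n=C_1\,\omega_\infty(\xi_0,r_n),\qquad\lambda=\lambda_n=a_n/r_n^2\to\infty .$$

Here $C_1$ does not depend on $n$. In particular, $|\Phi-l_{r_n}|\le a_n$ on $B_n$. Let $V_n$ be the corresponding function $V$, and put $\tau_n=\alpha/\lambda_n$ and $I_n=[t_0,t_0+\tau_n]$.

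**Step 3.** For a.a. $\xi\in B_n$, the function $V_n(\cdot,\xi)$ is absolutely continuous. By (2.1), its derivative equals $-\sigma(\Phi-l_{r_n})(\xi)$ a.e. on $Z_\xi$.

Let $t'<t''$ belong to $Z_\xi\cap I_n$. Each component of $[t',t'']\setminus Z_\xi$ has its left endpoint in $Z_\xi$, so (3.11) applies to it when $n$ is large. Therefore

$$\big|V_n(t'',\xi)-V_n(t',\xi)+\sigma(t''-t')(\Phi-l_{r_n})(\xi)\big|\le2a_n|I_n\setminus Z_\xi| .\tag{3.14}$$

We have $|(I_n\times B_n)\setminus Z|=o(\tau_n|B_n|)$ and $|I_n\setminus Z_{\xi_0}|=o(\tau_n)$. By Chebyshev's inequality there are times $t_n',t_n''\in Z_{\xi_0}$, in the first and last thirds of $I_n$, and sets $G_n\subseteq B_n$ with $|G_n|/|B_n|\to1$, such that

$$t_n',t_n''\in Z_\xi\quad\text{and}\quad|I_n\setminus Z_\xi|=o(\tau_n)\qquad\text{uniformly for }\xi\in G_n .$$

The Taylor expansions at $(t_n',\xi_0)$ and $(t_n'',\xi_0)$ are uniform, and their Hessians have the same limit. So on $B_n$ the function $V_n(t_n'')-V_n(t_n')$ differs from an affine one by $o(r_n^2)=o(a_n\tau_n)$. Dividing (3.14) by $t_n''-t_n'\ge\tau_n/3$, we find affine functions $\tilde l_n$ with

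$$|\Phi-\tilde l_n|=o(a_n)\quad\text{uniformly a.e. on }G_n .$$

The affine function $\tilde l_n-l_{r_n}$ is $O(a_n)$ on at least half of $B_n$, hence on all of $B_n$. So $|\Phi-\tilde l_n|=O(a_n)$ on $B_n$, and $\omega_1(\xi_0,r_n)=o(a_n)$. Since also $r_n^2=o(a_n)$, this contradicts $H(\Phi)$. $\square$

The relaxed control $u=0$ does not feel the source, and the mushy region survives.

**Proposition 3.4.** *If $x_0\equiv\frac32$, $\bar x=x[0]$ and $|S|>0$, then $\int_{T\times S}\delta(\bar x)^2>0$.*

*Proof.* In (2.2) with $u=0$, suppose that $x^{j-1}\le\frac32$. Testing with $(\beta(x^j)-1)^+$ gives $\beta(x^j)\le1$. By (F3), $x^j=x^{j-1}$ a.e. on $\{\beta(x^j)=1\}$. Hence $x^j\le\frac32$.

By Lemma 2.1, $\bar x(t)\le\frac32$ for all $t$. Also $\bar x(t)\rightharpoonup\frac32$ as $t\to0$, so $\bar x(t)\to\frac32$ in $L^1(\Omega)$. Thus $\int_S\delta(\bar x(t))^2\to|S|/4$ as $t\to0$. $\square$

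## 4. Admissible and inadmissible relaxation

Under hypothesis $H(\psi)$ define

$$\psi^\sharp_\pm(t,\xi,s)=\begin{cases}(2-s)\,\psi_\pm(t,\xi,1)+(s-1)\,\psi_\pm(t,\xi,2)&\text{if }\xi\in S\text{ and }1<s<2,\\ \psi_\pm(t,\xi,s)&\text{otherwise,}\end{cases}$$

and

$$J^\sharp(u)=\sum_\pm\int_Q\frac{1\pm u(t)}2\,\psi_\pm^\sharp\big(t,\xi,x[u](t,\xi)\big)\,dt\,d\xi .$$

**Theorem 4.1.** *Let $g\in H$ and $x_0\in X$.*

*(a) The closure of $\mathcal Y_s$ in $L^2(T;X)$ is*

$$\{x\in\mathcal Y_c:\ x\notin(1,2)\text{ a.e. on }T\times S\}.$$

*(b) If hypothesis $H(\psi)$ holds, then $J^\sharp$ is continuous on $\mathcal U_c$ and equals $J$ on $\mathcal U_s$. Consequently,*

$$\inf_{\mathcal U_s}J=\min_{\mathcal U_c}J^\sharp .$$

*(c) If hypothesis $H(\Phi)$ holds, then (a) and (b) remain true with $\mathcal Y,\mathcal U$ in place of $\mathcal Y_s,\mathcal U_s$.*

*Proof.* (a) Let $u_n\in\mathcal U_s$ and $x[u_n]\to x$ in $L^2(Q)$. By the compactness of $\mathcal U_c$ and Lemma 2.1, $x\in\mathcal Y_c$. By Proposition 3.2, $\delta(x)=0$ a.e. on $T\times S$.

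Conversely, let $x=x[u]$ have this property. Take $u_n\in\mathcal U_s$ with $u_n\to u$, and put $x_n=x[u_n]$. On $T\times R$ we apply Proposition 3.1. On $T\times S$, the functions $\chi(x_n)$ take values in $[0,1]$ and converge weakly to $\chi(x)$, which takes values in $\{0,1\}$. So they converge strongly. Since $\beta(x_n)\to\beta(x)$, we get $x_n\to x$ in $L^2(Q)$.

(b) The equality $J=J^\sharp$ on $\mathcal U_s$ follows from Proposition 3.2. Let $u_n\to u$ in $\mathcal U_c$, with states $x_n$ and $x$. On $T\times R$, the functions $\psi_\pm(\cdot,x_n)$ converge in $L^1$ by Proposition 3.1. On $T\times S$ we can write

$$\psi^\sharp_\pm(\cdot,s)=\tilde\psi_\pm(\cdot,\beta(s))+\gamma_\pm\chi(s),\qquad\gamma_\pm=\psi_\pm(\cdot,2)-\psi_\pm(\cdot,1)\in L^1(Q).$$

Here $\tilde\psi_\pm(\cdot,r)$ equals $\psi_\pm(\cdot,r)$ for $r\le1$ and $\psi_\pm(\cdot,r+1)-\gamma_\pm$ for $r\ge1$. These are Carathéodory functions of quadratic growth, so $\tilde\psi_\pm(\cdot,\beta(x_n))$ converges in $L^1$ by Lemma 2.1.

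The same lemma shows that

$$(1\pm u_n)\chi(x_n)=(1\pm u_n)(x_n-\beta(x_n))\to(1\pm u)\chi(x)$$

in distributions, hence weakly\* in $L^\infty(Q)$. Therefore $J^\sharp(u_n)\to J^\sharp(u)$. The formula for the infimum follows, because $\mathcal U_s$ is dense in the compact space $\mathcal U_c$.

(c) Use Proposition 3.3 in place of Proposition 3.2. $\square$

**Theorem 4.2.** *For every $g\in H^{-1}(\Omega)$, the following are equivalent.*

*(i) $\Phi$ is approximately twice differentiable a.e. in $\Omega$.*

*(ii) For every $x_0\in X$, the set $\mathcal Y_c$ is compact in $L^2(T;X)$.*

*(iii) For every $x_0\in X$, the set $\mathcal Y_s$ is dense in $\mathcal Y_c$ in the norm of $L^2(T;X)$.*

*(iv) For every $x_0\in X$ and every $L$ satisfying $H(L)_X$, the value $m_r$ is attained and $m=m_r$.*

*Proof.* Suppose (i) holds. By Proposition 3.1, the map $u\mapsto x[u]$ is continuous from $\mathcal U_c$ into $L^2(T;X)$. This gives (ii) and (iii). The range of this map is bounded in $L^\infty(T;X)$. So by dominated convergence, $u\mapsto L(\cdot,x[u],\pm1)$ is continuous into $L^1(T)$. Hence $J$ is continuous on $\mathcal U_c$, which gives (iv).

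Suppose now that $|S|>0$. Take $x_0\equiv\frac32$, $\bar x=x[0]$, and $u_n\in\mathcal U_s$ with $u_n\to0$. By Proposition 3.4 and Theorem 4.1(a), $\bar x$ is not in the closure of $\mathcal Y_s$, so (iii) fails. By Lemma 2.1, $\bar x$ is the only possible cluster point of $x[u_n]$, so (ii) fails.

Finally, the cost

$$L(t,x,\pm1)=\|x-\bar x(t)\|_H+\int_S\delta(x)\,d\xi$$

is nonnegative and satisfies $H(L)_X$. By Lemma 2.1 and Proposition 3.2, $J(u_n)\to0$, so $m_r=0$. A minimizer would have state $\bar x$ and no mushy region over $S$, contrary to Proposition 3.4. So (iv) fails. $\square$

The last theorem shows that the two values themselves can differ, even for a smooth convex cost.

**Theorem 4.3.** *Let $\Omega=(0,\pi)$, let $(c_j)$ be a bounded real sequence, and put*

$$g=\sum_{j\ge1}c_j\sin(2^j\xi),\qquad x_0\equiv\tfrac32,\qquad L(t,x,\pm1)=\|x-\bar x(t)\|_2^2,$$

*where $\bar x=x[0]$. Then $m_r=0$, and*

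$$m=0\ \text{ if }\sum_jc_j^2<\infty,\qquad\qquad m\ge\int_Q\delta(\bar x)^2>0\ \text{ if }\sum_jc_j^2=\infty .$$

*Moreover, let $X_1$ be any Banach space with $X\subseteq X_1$ compactly and $X_1\subseteq H$ continuously. Then $X_1$ contains such a source $g$ with $m>0$.*

*Proof.* Clearly $m_r=J(0)=0$. If $\sum c_j^2<\infty$, then $\Phi\in H^2(\Omega)$, and $m=0$ by (F2) and Theorem 4.2.

Suppose that $\sum c_j^2=\infty$. We have $\Phi=\sum c_j4^{-j}\sin(2^j\xi)$. For $2^{-N-1}<r\le2^{-N}$, let $P_r$ be the second order Taylor polynomial at $\xi$ of the $N$th partial sum of $\Phi$. On $B_r(\xi)$,

$$|\Phi-P_r|\le C\sum_{j\le N}2^jr^3+C\sum_{j>N}4^{-j}\le Cr^2 .\tag{4.1}$$

For a quadratic polynomial in one variable, $\omega_\infty$ is a fixed multiple of $\omega_1$. So (4.1) implies $H(\Phi)$.

We claim that $|R|=0$. Let $\xi$ be a density point of $\{\Phi=\phi\}$ with $\phi\in C^2(\mathbb R)$, and let $l$ be the tangent to $\phi$ at $\xi$. By (4.1), the quadratic polynomial $P_r-l$ is $O(r^2)$ on at least half of $B_r(\xi)$, hence on all of it. Therefore

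$$-P_r''=\sum_{j\le N}c_j\sin(2^j\xi)$$

stays bounded as $N\to\infty$. If $|R|>0$, these partial sums are thus uniformly bounded on some set $E$ of positive measure. But by Zygmund's lemma on lacunary series [18, Chapter V, §6], there is $j_0$ such that

$$\int_E\Big|\sum_{j=j_0}^Nc_j\sin(2^j\xi)\Big|^2d\xi\ge\frac{|E|}4\sum_{j=j_0}^Nc_j^2\quad\text{for all }N\ge j_0 .$$

This contradicts $\sum c_j^2=\infty$ and proves the claim.

By Proposition 3.3, every $x\in\mathcal Y$ takes values outside $(1,2)$ a.e. in $Q$. Hence $|x-\bar x|\ge\delta(\bar x)$ a.e., and Proposition 3.4 gives the bound on $m$.

Finally, $\sin(2^j\,\cdot)\rightharpoonup0$ in $X$, so these functions tend to zero in $X_1$. Choose an infinite set of indices along which their $X_1$-norms are summable. Put $c_j=1$ on this set and $c_j=0$ elsewhere. $\square$

**Remark 4.4.** The state $\bar x$ does not depend on $g$, so the lower bound for the gap does not shrink with the size of the source. Theorem 4.3 shows that the density result of [8], which extends to $L^p(T;X_1)$ for every $X_1$ as above, does not extend to $L^p(T;X)$. Requiring the control operator to take values in a prescribed $X_1$ does not help.

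**Remark 4.5.** Condition (i) of Theorem 4.2 holds when $g$ is a Radon measure (see Alberti-Bianchini-Crippa [1]). It also holds for every $g\in H^{-1}(\Omega)$ supported on a closed null set, since $\Phi$ is harmonic off that set. Hypothesis $H(\Phi)$ plays no role in Theorem 4.2. We do not know whether it can be removed from Theorem 4.1(c).
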